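# Optimal Power Tracking of Finite Heterogeneous Populations of TCLs: the $N^{-3/4}$ Law and the Cost of Partial Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately $N$ heterogeneous thermostatically controlled loads (TCLs) can follow a power reference under one broadcast set-point, as $N\to\infty$. The loads are first-order, have independent Brownian thermal noise, and switch only at the deadband endpoints. The horizon is finite, and the set-point rate has a quadratic budget and is bounded in probability in some $L^p$, $p>2$. For every reference that the mean-field model can follow with such a rate and with budget to spare, the least root mean square error per load is of exact order $N^{-3/4}$. We compute its constant when the controller receives only switching notifications, and when it measures every temperature. The ratio of the two errors is $(3-4/\sqrt3)^{-3/4}\approx1.32$, whatever the parameters, the reference and the budget. Model-free integral feedback of the aggregate power attains the optimal order.

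**Keywords:** Aggregate power tracking, finite populations, fundamental limits, partial measurement, thermostatically controlled loads.

## 1. Introduction

Air conditioners and similar appliances can shift their consumption in time, so a large group of them can supply balancing services to a power grid. A simple way to coordinate such a group is to broadcast a common set-point offset and leave all switching to the thermostats.

Designs of this kind usually rest on a continuum model, such as the coupled Fokker–Planck equations of Malhamé and Chong [1]; see [2–5]. Zhang, Zheng and Zhu [6] take the set-point rate as the input and argue that a practical controller should need no parameter values and should hear from a load only when it switches. For the continuum, they prove finite-time input-to-state stability of the error of a corrected power output, with the diffusion terms treated as a disturbance. They then compare populations of 1,000 and 100,000 loads by simulation. Their work raises two questions. How well can the actual power of $N$ loads be controlled? How much is lost by not measuring the temperatures?

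For finite populations, a mean-field limit under feedback is proved in [7] for randomized Markov loads. Loads that respond independently to a reference have fluctuations of the central limit order $N^{-1/2}$ [8]. Finite-population Kalman filters are derived in [9], where simulations show very accurate tracking under feedback. We know of no earlier determination of the optimal order in $N$ for noisy thermostats under set-point control.

We answer both questions for first-order loads with independent Brownian noise and no forced switching, on a finite horizon. The set-point rate has a quadratic budget and a mild $L^p$ bound, $p>2$. The reference must be one that the continuum can follow with such a rate and with budget to spare. Specifically:

- The least root mean square (RMS) error per load is asymptotic to an explicit constant times $N^{-3/4}$. The lower bound covers nonlinear and randomized controllers that know all parameters.
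- Replacing full state measurement by switching notifications multiplies this error by $(3-4/\sqrt3)^{-3/4}\approx1.32$. Aggregate power alone is asymptotically as useful as labelled notifications.
- The model-free law $u=kN^{3/4}e$, where $u$ is the set-point rate and $e$ the error, attains the optimal order. When the reference is the uncontrolled mean consumption, its RMS error is $2^{1/4}$ times the optimum for notifications.

The exponent has a simple explanation. Over a short time $\tau$, random switching moves the power by about $\sqrt{\tau/N}$. A bounded set-point rate moves it by about $\tau^{3/2}$, because the density vanishes at the active threshold. The two balance at $\tau=N^{-1/2}$.

Several ideas come from elsewhere. The half-order response of a threshold flux is known for integrate-and-fire neurons [10]. Reducing an asymptotic tracking problem to a local one follows Cai, Rosenbaum and Tankov [11], whose plant is an integrator. Our local problem is treated by Wiener–Hopf design [12]. Its evaluation was suggested by the Mellin formulas of Kuznetsov and Kwaśnicki [13] for stable processes; we need index 3, outside their range, and give a direct proof.

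Section 2 contains the notation and the local problem, and Section 3 the model. Section 4 states and proves the main results. Section 5 gives an example and Section 6 concludes. Two technical proofs are in the appendices.

## 2. Notations and preliminaries

### 2.1 Notations

Put $\varepsilon=N^{-1/2}$ and $\kappa_\varepsilon=\varepsilon^{-1}\kappa(\cdot/\varepsilon)$. The norm of $L^p(0,T)$ is $\|\cdot\|_p$. Constants $C$ never depend on $N$.

A hat denotes the two-sided Laplace transform in time, taken at $s=i\omega$ unless stated otherwise. The causal fractional integral $I^a$ and derivative $D^a$ have symbols $s^{-a}$ and $s^a$. The Brownian first-passage density is
$$f(x,\tau)=x(2\pi\tau^3)^{-1/2}e^{-x^2/2\tau},\qquad \hat f=e^{-x\sqrt{2s}}.$$

Let $\mathbb H=L^2((0,\infty)\times\mathbb R,\,2x\,dx\,d\tau)$. The subspaces of $\mathbb H$ and $L^2(\mathbb R)$ supported in $\pm\tau\ge0$ are $\mathbb H_\pm$ and $L^2_\pm$. Let $\mathcal U:L^2(\mathbb R)\to\mathbb H$ be convolution in time with $-\partial_xf$. Its symbol is $U=\sqrt{2s}\,e^{-x\sqrt{2s}}$. It is causal, and it is an isometry because $\int_0^\infty2x|U|^2dx=1$.

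### 2.2 A class of kernels

Let $\mathcal K$ consist of the functions $\kappa\in C^2(0,\infty)$, extended by zero, such that
$$|\kappa^{(j)}(\tau)|\le C\tau^{1/2-j}(1+\tau)^{-2},\qquad j=0,1,2.$$
Fix $\kappa_0\in C_c^\infty(0,\infty)$ with $\int\kappa_0=1$ and $\int\tau\kappa_0=0$. Besides $C_c^\infty(0,\infty)$, the class contains:

- $I^{1/2}\chi$, for $\chi\in C_c^\infty(0,\infty)$ with zero integral;
- the kernel $\tilde\kappa_0$ with transform $(1-\hat\kappa_0)s^{-3/2}$;
- the kernel $\kappa^K$ with transform $1/(K+s^{3/2})$, locally uniformly in $K>0$.

The first two follow by Taylor expansion at infinity. For the third, use the series $\tau^{1/2}\sum_n(-K\tau^{3/2})^n/\Gamma(3(n+1)/2)$ near zero. For large $\tau$, fold the inversion contour onto the negative axis. The poles $K^{2/3}e^{\pm2\pi i/3}$ give exponentially small terms, and the cut contributes $O(\tau^{-5/2-j})$ to the $j$th derivative.

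**Lemma 2.1.** For $\kappa\in\mathcal K$, the function $F(x,\cdot)=\kappa_\varepsilon*f(x,\cdot)$ satisfies
$$|\partial_x^jF(x,\tau)|\le C\tau^{(1-j)/2}(\varepsilon+\tau)^{-3/2}e^{-x^2/4\tau},\qquad 0\le j\le4.\tag{1}$$

*Proof.* By scaling, take $\varepsilon=1$. For fixed $\tau$, split $\kappa$ smoothly into parts supported in $[0,2\tau/3]$ and $[\tau/3,\infty)$. The first has $L^1$ norm at most $C\tau^{3/2}(1+\tau)^{-3/2}$. Put time derivatives on $f$ in the first part and on the kernel in the second. Since $F_{xx}=2F_\tau$, this proves (1) for even $j$. Landau's interpolation inequality on $[x,x+\sqrt\tau]$ gives the odd cases. ∎

Set $\Phi=-F_x/\sqrt2$ and $g^\kappa=\mathcal UD^{1/2}\kappa$. Then $\Phi$ solves the heat equation, and taking transforms gives
$$\Phi(0,\cdot)=D^{1/2}\kappa_\varepsilon,\qquad-\Phi_x=\varepsilon^{-2}g^\kappa(x/\sqrt\varepsilon,\tau/\varepsilon),\qquad-\int_0^\infty2x\Phi_x\,dx=\sqrt2\,\kappa_\varepsilon.\tag{2}$$

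### 2.3 The local problem

A *field pair* is $(E,V)\in\mathbb H\times\mathbb H_+$ with
$$s^{3/2}\hat E+\hat V=s^{1/2}U.\tag{3}$$
A *scalar pair* is $(E,V)\in L^2(\mathbb R)\times L^2_+$ satisfying (3) with $U=1$. Let $J_{\rm full}$ and $J_{\rm sw}$ be the infima of $\|E\|^2+\|V\|^2$ over field pairs and scalar pairs, respectively. One scalar pair is $(D^{1/2}\tilde\kappa_0,D^{1/2}\kappa_0)$, and one field pair is $(g^{\tilde\kappa_0},g^{\kappa_0})$. In either case call it $(E_0,V_0)$.

**Lemma 2.2.**

(i) The pairs are exactly $(E_0-h,V_0+D^{3/2}h)$, where $h$ and $D^{3/2}h$ are square integrable and supported in $\tau\ge0$. Smooth $h$ with compact support in $x,\tau>0$ are dense for the norm $\|h\|+\|D^{3/2}h\|$. In the scalar case one may also require $\int h=0$.

(ii) Both infima are attained, and
$$J_{\rm sw}=\frac2{\sqrt3},\qquad J_{\rm full}=2\sqrt3-\frac83 .$$

(iii) With the corresponding $J$, every pair satisfies $\|E\|^{4/3}\|V\|^{2/3}\ge2^{2/3}J/3$. There is a continuous family of pairs, indexed by $\varrho>0$, with $\|E\|^2=\frac23J\varrho$ and $\|V\|^2=\frac13J\varrho^{-2}$.

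*Proof.* (i) Given a pair, let $h=E_0-E$. Then $\hat h$ is the dominated limit of $(\hat V-\hat V_0)/(s+\delta)^{3/2}$ as $\delta\downarrow0$, so $h$ is causal. The converse is immediate. Density follows by shifting, mollifying and cutting off. The integral is removed by subtracting a wide, low bump.

(ii) See Appendix B.

(iii) The dilation $(\varrho^{-1/2}E,\varrho^{-2}V)(x/\sqrt\varrho,\tau/\varrho)$ preserves field pairs, and $(E,\varrho^{-3/2}V)(\tau/\varrho)$ preserves scalar pairs. Both multiply the squared norms by $\varrho$ and $\varrho^{-2}$. Minimizing over $\varrho$ gives the inequality. The dilations of a minimizer give the family. ∎

## 3. Mathematical model and problem specification

### 3.1 Dynamics of individual TCLs

Load $i$ has parameters $\vartheta_i=(a_i,b_i,c_i,\ell_i,\sigma_i,P_i)$: its inverse thermal time constant, cooling rate, nominal set-point, deadband width, noise level and electric power. Its mode is $m_i=1$ when OFF and $m_i=-1$ when ON. With ambient temperature $x_a(t)$, its temperature obeys
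$$dX_i=\Big(a_i(x_a(t)-X_i)-b_i\frac{1-m_i}2\Big)dt+\sigma_i\,dW_i .$$
The broadcast offset is $\theta(t)=\int_0^tu$. The load turns ON at $c_i+\theta+\ell_i/2$ and OFF at $c_i+\theta-\ell_i/2$.

We use the scaled distance to the active threshold,
$$x_i=\big(\ell_i/2-m_i(X_i-c_i-\theta)\big)/\sigma_i .$$
When $x_i$ reaches $0$, the mode flips and $x_i$ restarts at $\ell_i/\sigma_i$. Between switches, $dx_i=-m_i(\beta\,dt+dW_i)$, where
$$\beta=\frac{a(x_a-\theta)-u}{\sigma}-\frac{a(c+m\ell/2)+b(1-m)/2}{\sigma}+amx.\tag{4}$$

We assume throughout:

- **(A1)** The parameters lie in a compact set on which $a,\ell,\sigma,P>0$. The function $x_a$ is deterministic and continuous.
- **(A2)** The population runs with $u=0$ on $[-1,0]$. The triples $(\vartheta_i,m_i(-1),x_i(-1))$ are i.i.d., with $\mathbb P(x_i(-1)\le z)\le Cz^2$. The $W_i$ are independent Wiener processes, independent of these triples.

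### 3.2 Dynamics of the aggregate population

Let $\mu_t^N$ be the empirical measure of $(\vartheta_i,m_i(t),x_i(t))$. The power per load is $y_N(t)=\langle\mu_t^N,P(1-m)/2\rangle$. For deterministic $u$, let $\mu^u_t$ be the law of one load and $y^u(t)$ its mean power. This is the mean-field model.

A *weight* is a bounded measurable function $w(\vartheta,m)$. We write $(w\mu)[0,z]=\langle\mu,w1_{x\le z}\rangle$. Fix $0<z_*\le\min(1,\inf\ell/2\sigma)$ and a smooth cutoff $0\le\zeta\le1$, equal to $1$ on $[0,z_*/2]$ and supported in $[0,z_*)$. If $n_i$ counts the switches of load $i$, Itô's formula gives
$$\begin{aligned}d\langle\mu^N_r,w\zeta\varphi\rangle={}&\big\langle\mu^N_r,w\big[(\partial_r+\tfrac12\partial_x^2)(\zeta\varphi)-m\beta\,\partial_x(\zeta\varphi)\big]\big\rangle dr\\&-\frac1N\sum_iw_im_i\,\partial_x(\zeta\varphi)\,dW_i-\frac{\varphi(0,r)}N\sum_iw_i(r^-)\,dn_i .\end{aligned}\tag{5}$$
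For deterministic $u$, its expectation is the weak Fokker–Planck equation for $\mu^u$ near the thresholds.

### 3.3 Problem statement

The reference $y_d\in C[0,T]$ is the requested change of consumption from time $0$. The error and scaled error are
$$e=y_N-y_N(0)-y_d,\qquad\tilde e=N^{3/4}e=\varepsilon^{-3/2}e .$$
Call $y_d$ *feasible* if $y_d=y^{u^*}-y^{u^*}(0)$ for some deterministic $u^*\in L^p(0,T)$, $p>2$. Stars mark objects associated with $u^*$, and $v=u-u^*$.

A *policy* gives, for each $N$, a measurable non-anticipative rule for $u$. It may use the model, the reference, all parameters, the history up to time $0$, and an independent random seed. After time $0$:

- a *full-state* policy observes all $X_i$ and $m_i$, and hence all $W_i$; its filtration is $\mathcal F_t$;
- a *switching* policy observes only the $m_i$; its filtration is $\mathcal G_t$, with $\mathcal G_0=\mathcal F_0$.

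A policy is *admissible* if $\|u\|_p$ is bounded in probability as $N\to\infty$, for some $p>2$. This includes every policy with a fixed bound on $|u|$. We seek the least $\|e\|_2^2$ among admissible policies subject to $\|u\|_2^2\le B$. Decreasing $p$, we use one exponent $p\in(2,4]$ for $u$ and $u^*$.

Two further terms are used in the proofs. A policy is *bounded* if its rule always gives $\|u\|_p\le\Lambda$ for a fixed $\Lambda$, on which constants may depend. A bounded policy is *consistent* if $\|\theta-\theta^*\|_\infty\to0$ in probability.

### 3.4 Properties of the population near the thresholds

**Lemma 3.1.** (i) Under a bounded policy, $\mathbb P(A)\le C\,\mathbb P^0(A)^{1/2}$ for each event $A$ determined by one path $(\vartheta_i,m_i,x_i)$, where $\mathbb P^0$ is its law for $u=0$. In particular, the $n_i(T)$ have uniformly geometric tails.

(ii) The quantities $y^u(t)$ and $(w\mu^u_t)[0,z]$ are continuous in $(\theta,t,z)$ on the compact set $\{\|u\|_p\le\Lambda\}\times[0,T]\times[0,z_*]$, with the uniform norm on $\theta$. Their empirical versions converge to them in probability, uniformly on this set. The convergence therefore holds along the path produced by any bounded policy.

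*Proof.* (i) By (4), the control acts on load $i$ as the shift $-\int(u+a_i\theta)/\sigma_i$ of $W_i$, which has bounded energy. Apply Girsanov's theorem and Cauchy–Schwarz. For $u=0$, the time between two switches exceeds a fixed positive constant with conditional probability at least $1/2$. This gives the tails.

(ii) Fix $(\theta,t,z)$. Almost surely there are finitely many switches, none occurs at $t$, and $x_i(t)\ne z$. Moreover, the unswitched continuation of the path crosses each threshold immediately. The pathwise solution is thus almost surely continuous at $(\theta,t,z)$. For i.i.d. uniformly bounded random functions that are almost surely continuous at each point of a compact set, the mean is continuous and the law of large numbers is uniform. This is [14, Lemma 2.4], whose usual covering proof applies to any compact metric space. ∎

Put $\iota=\frac12-\frac1p$ and $\alpha=\frac12\min(\iota,\frac16)$. For a signed measure $\nu$ on $[0,\infty)$ and $\delta\ge0$, define
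$$\|\nu\|_{(\delta)}=\inf_{A\in\mathbb R}\Big(|A|+\sup_{0<z\le z_*}\frac{|\nu[0,z]-Az^2|}{z^{2+\alpha}+\delta}\Big).$$

**Lemma 3.2.** Fix a weight $w$. The following hold for $t\in[0,T]$.

(i) For deterministic $u$ with $\|u\|_p\le\Lambda$, we have $\mu^u_t\{x\le z\}\le Cz^2$ and
$$\big|(w\mu^u_t)[0,z]-\lambda^u_t[w]z^2\big|\le Cz^{2+2\alpha}.$$
The coefficient $\lambda^u_t[w]$ is continuous in $t$, and positive if $w>0$.

(ii) For such $u$, $\|w(\mu^u_t-\mu^*_t)\|_{(0)}\le C\|v\|_{L^p(0,t)}$.

(iii) Under a bounded policy, $\mu^N_t\{x\le z\}\le C(z^2+N^{-4/5})$ for all $t,z$, outside an event whose probability decays faster than every power of $N$. Moreover, $\sup_t\|w(\mu^N_t-\mu^*_t)\|_{(\varepsilon)}$ is bounded in every $L^k(\Omega)$, $k<\infty$. It tends to zero in these spaces if the policy is consistent.

The proof is in Appendix A. The density near the threshold is $2\lambda x$ to leading order, so $\lambda_t[w]$ is the $w$-weighted switching rate per load. Define
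$$q(t)=\lambda^*_t[P^2],\qquad\gamma(t)=\sqrt2\,\lambda^*_t[P/\sigma],\qquad Q=\int_0^Tq\,\gamma^{-2/3}\,dt .$$

## 4. Control design and performance analysis

### 4.1 Main results

**Theorem 4.1.** Assume (A1) and (A2).

(i) If $y_d$ is not feasible, every admissible policy satisfies $\lim_{\delta\downarrow0}\limsup_N\mathbb P(\|e\|_2\le\delta)=0$. If $y_d$ is feasible, $u^*$ is unique.

Now let $y_d$ be feasible and $B>\|u^*\|_2^2$. For the class $\bullet\in\{\rm sw,full\}$ of switching or full-state policies, put
$$\boxed{\ \mathcal E_\bullet(B)=\frac{2\,(J_\bullet Q/3)^{3/2}}{\sqrt{B-\|u^*\|_2^2}},\qquad J_{\rm sw}=\frac2{\sqrt3},\qquad J_{\rm full}=2\sqrt3-\frac83.\ }$$

(ii) If $\mathcal E<\mathcal E_\bullet(B)$, every admissible policy of class $\bullet$ satisfies
$$\mathbb P\big(\|u\|_2^2\le B,\ N^{3/2}\|e\|_2^2\le\mathcal E\big)\to0 .$$

(iii) If $\mathcal E>\mathcal E_\bullet(B)$, this probability tends to $1$ for some admissible policy of class $\bullet$. In the switching class, the policy uses the mean-field model and measures only $y_N$.

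**Theorem 4.2.** Assume (A1) and (A2), and let $y_d$ be feasible. For every $k>0$, the law $u=kN^{3/4}e$ is admissible. In probability,
$$\|u\|_2^2\to B_k:=\|u^*\|_2^2+\frac4{3\sqrt3}k^{4/3}Q,\qquad N^{3/2}\|e\|_2^2\to\frac{B_k}{k^2}=\frac{\sqrt2\,B_k}{B_k-\|u^*\|_2^2}\,\mathcal E_{\rm sw}(B_k).$$

**Remark 4.1.** Since $J_{\rm full}/J_{\rm sw}=3-4/\sqrt3$, the ratio of the two optimal RMS errors is $(3-4/\sqrt3)^{-3/4}$ for every population covered by Theorem 4.1.

### 4.2 The switching noise

For $h\in\mathbb H$, set
$$\mathcal N[h](t)=\sum_iP_i\int_0^Th\Big(\frac{x_i(r)}{\sqrt\varepsilon},\frac{t-r}\varepsilon\Big)dW_i(r).$$
We use this only for *tame* $h$. This means that $h$ is continuous in $x$ and bounded by a finite sum of time translates of
$$C|\tau|^{-1/2}(1+|\tau|)^{-3/2}e^{-x^2/4|\tau|}.$$
By (1), $g^\kappa$ is tame for $\kappa\in\mathcal K$. So are smooth compactly supported $h$ and their forward or backward derivatives of order $3/2$. When a kernel depends on $t$, the value at time $t$ uses the kernel indexed by $t$.

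**Lemma 4.3.** Let $t\mapsto h_t\in\mathbb H$ be continuous and uniformly tame. Under a bounded policy, $\mathbb E\,\mathcal N[h_t](t)^4\le C$. Under a consistent policy,
$$\limsup_N\mathbb E\,\mathcal N[h_t](t)^4\le C_0\,q(t)^2\|h_t\|^4\qquad(0<t<T),\tag{6}$$
with an absolute constant $C_0$, and
$$\int_0^T\mathcal N[h_t](t)^2dt\to\int_0^Tq(t)\|h_t\|^2dt\quad\text{in }L^1(\Omega).\tag{7}$$

*Proof.* Since $N\varepsilon^2=1$, the bracket of $\mathcal N[h](t)$ is
$$\int\varepsilon^{-1}\big\langle\mu^N_{t-\varepsilon\tau},P^2h(x/\sqrt\varepsilon,\tau)^2\big\rangle1_{\{0<t-\varepsilon\tau<T\}}\,d\tau .$$
By Lemmas 3.1(i) and 3.2, the $L^2(\Omega)$ norm of $\mu^N_r\{x\le z\}$ is at most
$$C\min(z^{1/2},z^2+N^{-4/5})\le C(z^2+\varepsilon z^{1/8}).$$
The integrand is therefore dominated in $L^2(\Omega)$ by translates of the integrable function
$$C(1+|\tau|^{-15/16})(1+|\tau|)^{-3}.\tag{8}$$

Under consistency, Lemma 3.2 gives $\varepsilon^{-1}(P^2\mu^N_{t-\varepsilon\tau})[0,\sqrt\varepsilon z]\to q(t)z^2$ in $L^2(\Omega)$. Hence the bracket tends to $q(t)\|h\|^2$ in $L^2(\Omega)$. The Burkholder–Davis–Gundy inequality gives both fourth-moment bounds.

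By these bounds, it suffices to prove (7) on a subinterval for a fixed smooth $h$ with compact support in $|\tau|\le b$. Then $\mathcal N[h](t)^2$ minus its bracket is $\mathcal F_{t+b\varepsilon}$-measurable, centred given $\mathcal F_{t-b\varepsilon}$, and bounded in $L^2$. Its time integral has variance $O(\varepsilon)$. ∎

### 4.3 Tracking error dynamics

Let $y_d$ be feasible and extend $e$ and $v$ by zero to negative times. Define $\xi=e+I^{3/2}(\gamma v)$, which a controller can compute from the aggregate power. For $\kappa\in\mathcal K$, put
$$\Xi[\kappa](t)=D^{3/2}(\kappa_\varepsilon*\xi)(t)=\int_0^t(D^{1/2}\kappa_\varepsilon)(t-r)\,de(r)+(\kappa_\varepsilon*(\gamma v))(t).$$
The next result says that, on the time scale $\varepsilon$, the population is an integrator of order $3/2$ with gain $\gamma$, disturbed by switching noise.

**Proposition 4.4.** Consider a bounded policy. Let $\kappa\in\mathcal K$, possibly depending on $t$, with a uniform constant and with $g^\kappa$ continuous in $t$.

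(i) $\mathbb E\|\Xi[\kappa]\|_p^p\le C$.

(ii) If the policy is consistent, $\mathbb E\|\Xi[\kappa]-\mathcal N[g^\kappa]\|_p^p\to0$.

(iii) If $u=u^*$ after a random time $\hat T\le T$ and $\int_0^{\hat T}e^2\to0$ in probability, the policy is consistent.

*Proof.* *Step 1: an exact identity.* Fix $t$. Use $w=Pm$ and $\varphi=\Phi(x,t-r)$ in (5), and subtract the same formula for $\mu^*$. Write $\nu=\mu^N-\mu^*$, so that
$$\beta\mu^N-\beta^*\mu^*=\beta\nu-\sigma^{-1}\big(v+a(\theta-\theta^*)\big)\mu^* .$$
A switch changes $y_N$ by $P_im_i(r^-)/N$. Thus, for $r\le t$,
$$\int_0^r\Phi(0,t-r')\,de(r')+\int_0^r\kappa_\varepsilon(t-r')\gamma v\,dr'+\Psi_r-\Psi_0=\int_0^r(R+Hv)\,dr'+M_r,\tag{9}$$
where
$$\begin{aligned}\Psi_r&=\langle\nu_r,Pm\zeta\Phi\rangle,\qquad M_r=-\frac1N\sum_iP_i\int_0^r(\zeta\Phi)_x\,dW_i,\\R(t,r)&=\big\langle\nu_r,Pm(\zeta'\Phi_x+\tfrac12\zeta''\Phi)-P\beta(\zeta\Phi)_x\big\rangle+(\theta-\theta^*)\big\langle\mu_r^*,\tfrac{Pa}\sigma(\zeta\Phi)_x\big\rangle,\\H(t,r)&=\big\langle\mu^*_r,\tfrac P\sigma(\zeta\Phi)_x\big\rangle+\gamma(r)\kappa_\varepsilon(t-r).\end{aligned}$$
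The case $r=t$ is obtained as a limit. There $\Psi_t=0$, and the first two terms equal $\Xi[\kappa](t)$.

*Step 2: the remainders.* For $\psi\in C^1$ supported in $[0,z_*)$ and any $A$,
$$\langle\nu,\psi\rangle=A\int2x\psi\,dx-\int(\nu[0,x]-Ax^2)\psi'\,dx .$$
By (4), $\beta-amx$ is a combination of finitely many fixed weights, with coefficients bounded by $C(1+|u|)$. Let
$$\eta=\|\theta-\theta^*\|_\infty+\max_w\sup_r\|w\nu_r\|_{(\varepsilon)},$$
the maximum being over the weights that occur in $R$. Apply the integration formula to $(\zeta\Phi)_x$, to $x(\zeta\Phi)_x$, and to the cutoff terms. With (1) and (2), it yields
$$|R(t,r)|\le C\eta\,(1+|u(r)|)\,j_\varepsilon(t-r),\qquad j_\varepsilon(\tau)=\tau^{\alpha/2-1}+\frac{\sqrt{\varepsilon/\tau}}{\varepsilon+\tau}.\tag{10}$$
Note that $\int_0^Tj_\varepsilon\le C$. In $H$, the leading terms cancel by (2) and the definition of $\gamma$. Lemma 3.2(i) then gives
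$$|H(t,r)|\le C(t-r)^{\alpha/2-1}.\tag{11}$$

Young's inequality bounds the $L^p$ norms of $\int R\,dr$ and $\int Hv\,dr$ by $C\eta$ and $C$, respectively. Under consistency, $\mathbb E\eta^p\to0$.

For the second integral, the range $t-r<\delta$ contributes at most $C\delta^{\alpha/2}$. On the remaining range, $H(t,\cdot)$ is bounded and equicontinuous, by (1) and the weak continuity of $\mu^*$. Its pairing with $v$ tends to zero when $\|\theta-\theta^*\|_\infty$ does. So this term also vanishes under consistency.

The term $\Psi_0$ is a centred i.i.d. average. By (1) and Lemma 3.2(i), $\mathbb E\Psi_0^4\le C\varepsilon^4(\varepsilon+t)^{-4}$, whose time integral tends to zero. Finally, $\Phi$ and $\Phi_x$ are bounded where $\zeta\ne1$. Hence (2) gives $M_t-\mathcal N[g^\kappa](t)=O(N^{-1/2})$ in $L^4(\Omega)$. With Lemma 4.3, this proves (i) and (ii).

*Step 3: uniqueness for the mean-field model.* Suppose that a deterministic $u\in L^p$ gives $y^u=y^*$ on $[0,t_1]$, and that $v=0$ on $[0,t_0]$ with $t_0<t_1$. Repeat Step 1 with $\nu=\mu^u-\mu^*$, $\kappa=\kappa_0$, and arbitrary $\varepsilon>0$. Now $e$, $M$ and $\Psi_0$ vanish, and $R$ vanishes before $t_0$.

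Let $\Delta=(t_0,t_0+\delta)\subset(0,t_1)$. Use (10), (11) and Lemma 3.2(ii), and let $\varepsilon\to0$. This gives
$$\|\gamma v\|_{L^p(\Delta)}\le C\|v\|_{L^p(\Delta)}\big(\|1+|u|\|_{L^p(\Delta)}+\delta^{\alpha/2}\big).$$
Since $\min\gamma>0$, we get $v=0$ on $\Delta$ for small $\delta$. Hence $v=0$ on $[0,t_1]$.

*Step 4: proof of (iii).* The pairs $(\theta,t_1)$ with $\|u\|_p\le\Lambda$ and $u=u^*$ after $t_1$ form a compact set. On it, $\int_0^{t_1}(y^u-y^*)^2$ is continuous and, by Step 3, vanishes only when $\theta=\theta^*$. Lemma 3.1(ii) completes the proof. ∎

*Proof of Theorem 4.1(i).* Uniqueness is Step 3. If $y_d$ is not feasible, $\|y^u-y^u(0)-y_d\|_2$ has a positive minimum on each set $\|u\|_p\le\Lambda$. Apply Lemma 3.1(ii) and let $\Lambda\to\infty$. ∎

### 4.4 Control design

To *stop* a policy at level $\Lambda$ means to use $u^*$ from the first time $\hat T$ at which $\|v\|_{L^p(0,t)}$ reaches $\Lambda$. If this never happens, set $\hat T=T$. The stopped policy is bounded and belongs to the same class.

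*Proof of Theorem 4.2.* For fixed $N$ the rate is bounded, so the closed loop is constructed switch by switch. Stop it at level $\Lambda$. On $[0,\hat T]$ we have $e=\varepsilon^{3/2}u/k$, so the stopped policy is consistent by Proposition 4.4(iii).

Since $s^{3/2}\hat\kappa^K=1-K\hat\kappa^K$,
$$\Xi[\kappa^K]=\tilde e-\kappa^K_\varepsilon*(K\tilde e-\gamma v).$$
At time $t\le\hat T$ choose $K=k\gamma(t)$. For $r\le t$,
$$K\tilde e(r)-\gamma(r)v(r)=(\gamma(t)-\gamma(r))u(r)+\gamma(r)u^*(r).$$
The kernels have a common integrable majorant, $\int\kappa^K=1/K$, and $\gamma$ is uniformly continuous. The convolution therefore tends to $u^*/k$ in $L^p(0,\hat T)$. Proposition 4.4(ii) gives
$$v(t)=k\,\mathcal N\big[g^{\kappa^{k\gamma(t)}}\big](t)+o(1)\quad\text{in }L^p(0,\hat T),\text{ in probability.}\tag{12}$$

By (6) and Markov's inequality, $\limsup_N\mathbb P(\hat T<T)\le C_1\Lambda^{-p}$, where $C_1$ does not depend on $\Lambda$. The unstopped policy is thus admissible. It also inherits every limit in probability obtained on $\{\hat T=T\}$.

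Next,
$$\|g^{\kappa^K}\|^2=\frac1\pi\int_0^\infty\frac{\omega\,d\omega}{K^2-\sqrt2K\omega^{3/2}+\omega^3}=\frac4{3\sqrt3}K^{-2/3}.$$
Here we used $\int_0^\infty x^{\mu}(1+2x\cos\phi+x^2)^{-1}dx=\pi\sin(\mu\phi)/(\sin\pi\mu\,\sin\phi)$ with $\mu=1/3$ and $\phi=3\pi/4$.

By (7) and (12), $\|v\|_2^2\to\frac4{3\sqrt3}k^{4/3}Q$. Consistency gives $\int u^*v\to0$, so $\|u\|_2^2\to B_k$. The second limit follows from $\tilde e=u/k$. ∎

*Proof of Theorem 4.1(iii).* *Step 1: choice of kernels.* Take $0<B_0<B-\|u^*\|_2^2$ with $2(J_\bullet Q/3)^{3/2}B_0^{-1/2}<\mathcal E$. In Lemma 2.2(iii), choose
$$\varrho(t)=\big(J_\bullet Q/(3B_0)\big)^{1/2}\gamma(t)^{-2/3}.$$
In the switching case, apply $\mathcal U$ to the scalar pairs. We obtain field pairs $(E_t,V_t)$ with
$$\int q\gamma^{-2}\|V_t\|^2dt=B_0<B-\|u^*\|_2^2,\qquad\int q\|E_t\|^2dt<\mathcal E.\tag{13}$$
By Lemma 2.2(i) and a smooth partition of unity $(\varpi_j)$, we may keep both strict inequalities while taking finite sums
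$$E_t=g^{\tilde\kappa_0}-\sum_j\varpi_j(t)h_j,\qquad V_t=g^{\kappa_0}+\sum_j\varpi_j(t)D^{3/2}h_j .$$
The kernels $h_j$ and associated signals $Y_j$ are as follows.

- Full state: $h_j\in C_c^\infty((0,\infty)^2)$ and $Y_j=\mathcal N[h_j]$.
- Switching: $h_j=\mathcal U\chi_j$, where $\chi_j\in C_c^\infty(0,\infty)$ has zero integral, and $Y_j=\Xi[I^{1/2}\chi_j]=\varepsilon^{-3/2}(\chi_j')_\varepsilon*\xi$.

*Step 2: the feedback.* Set
$$u=u^*+\gamma^{-1}D^{3/2}\Big[(\kappa_0)_\varepsilon*\xi+\varepsilon^{3/2}\sum_j\varpi_jY_j\Big].\tag{14}$$
The bracket is smooth, vanishes near $t=0$, and uses only observations with a fixed positive delay. The closed loop is therefore defined by the method of steps. In the switching case it measures only $y_N$.

Stop this policy at level $\Lambda$. On $[0,\hat T]$ the bracket equals $I^{3/2}(\gamma v)=\xi-e$. Hence
$$\tilde e=\Xi[\tilde\kappa_0]-\sum_j\varpi_jY_j,\qquad\gamma v=\Xi[\kappa_0]+\varepsilon^{3/2}\sum_jD^{3/2}(\varpi_jY_j).$$
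The first formula, Lemma 4.3 and Proposition 4.4(i) and (iii) show that the stopped policy is consistent.

*Step 3: performance.* In the full-state case, $\varepsilon Y_j'=\mathcal N[\partial_\tau h_j]$ and $\varepsilon^{3/2}D^{3/2}Y_j=\mathcal N[D^{3/2}h_j]$. In the switching case these signals equal $\Xi[I^{1/2}\chi_j']$ and $\Xi[\chi_j']$.

Write $D^{3/2}=I^{1/2}\partial_t^2$ and integrate by parts once to obtain
$$|D^{3/2}(\varpi Y)-\varpi D^{3/2}Y|\le C\,I^{1/2}|Y'|.$$
The commutators thus contribute $O(\varepsilon^{1/2})$. By Proposition 4.4(ii),
$$\tilde e=\mathcal N[E_t]+o(1),\qquad\gamma v=\mathcal N[V_t]+o(1)\quad\text{in }L^p(0,\hat T),\text{ in probability.}$$
Remove the stopping by (6), as after (12). Then (7), (13) and $\int u^*v\to0$ give the claim. ∎

### 4.5 The lower bound

We first show which part of the noise a controller cannot anticipate.

**Lemma 4.5.** Consider a consistent policy and $\varpi\in C_c(0,T)$. Then $\mathbb E\big|\int\varpi\,v\,\mathcal N[h]\,dt\big|\to0$ in each of these cases:

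(a) $h\in C_c^\infty((0,\infty)\times(-\infty,0))$;

(b) the policy is a switching policy and $h=\mathcal U\chi$, where $\chi\in C_c^\infty(-\infty,0)$ has zero integral.

*Proof.* *Step 1: future increments.* Let $v$ be adapted to a filtration $\mathcal H_t$. Suppose that $Y(t)$ is $\mathcal H_{t+b\varepsilon}$-measurable and centred given $\mathcal H_t$, with $\int\mathbb EY^2dt\le C$. If $v$ is truncated at level $n$, then $\int\varpi vY$ has variance $O(n^2\varepsilon)$. The truncation error is $O(n^{1-p/2})$ in $L^1(\Omega)$. So $\int\varpi vY\to0$ in $L^1(\Omega)$. With $\mathcal H=\mathcal F$, this proves (a).

*Step 2: the filter.* Consider a switching policy. Call a *leg* of a load the time from $0$, or from one of its switches, to its next switch. Given $\mathcal G_r$, the loads are independent. Each $X_i(r)$ has the law of an Ornstein–Uhlenbeck process started at the known beginning of its current leg and conditioned not to have met the observed threshold path.

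This follows by induction over the notifications. Until the next one, the threshold path is a deterministic function of the record. The next notification is then the first of $N$ independent hitting times. Observing it conditions each other load only on its own survival.

Let $G_i(r)$ be the probability of this survival event, computed with the threshold path frozen. For each fixed leg number,
$$\mathbb P(\text{the leg ends by }T\text{ and }G_i\le\delta\text{ at its end})\le\delta.\tag{15}$$
Indeed, run the policy from the start of the leg as if load $i$ never switched again. The resulting path is independent of the later increments of $W_i$, and agrees with the true path until the leg ends. Given this path and the past, $G_i$ is the continuous survival function of the end time, which proves (15).

*Step 3: projection.* Let $\operatorname{supp}\chi\subset(-b,0)$, $\kappa=I^{1/2}\chi(\cdot-b)$ and $t'=t+b\varepsilon$. Then $\mathcal N[h](t)=\mathcal N[g^\kappa](t')$.

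Write (9) with terminal time $t'$. Replace $\Psi_r$ and $R(t',r)$ by their conditional expectations given $\mathcal G_r$, and denote by $\bar M$ the process that then replaces $M$. All other terms are $\mathcal G$-adapted, so $\bar M$ is a $\mathcal G$-martingale.

Both $\bar M_r-\mathbb E[M_r|\mathcal G_r]$ and $\bar M_{t'}-M_{t'}$ have $L^2(\Omega)$ norm at most $2\int_0^{t'}\|R(t',r)\|_{L^2(\Omega)}dr$. By (10), this tends to zero in $L^2(dt)$. Thus
$$\mathcal N[h](t)=(\bar M_{t'}-\bar M_t)+\bar M_t+o(1)\quad\text{in }L^2(\Omega\times\operatorname{supp}\varpi).$$
Step 1 handles the first term. It remains to show that $\bar M_t\to0$.

*Step 4: the past increments.* By (8), $\bar M_{t-n\varepsilon}$ is small when $n$ is large, up to an $o(1)$ term. Fix $n$. The filtration $\mathcal G$ is generated by an initial $\sigma$-field and a marked point process. Its martingales are therefore integrals against the compensated point process [15, Theorem III.4.37]. In particular, $\mathbb E(\bar M_t-\bar M_{t-n\varepsilon})^2$ is the expected sum of squared jumps.

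For $r\le t$ we have $\Phi(0,t'-r)=0$. So the jumps come only from $\mathbb E[\Psi_r|\mathcal G_r]$, and by Step 2 only the switching load contributes. Before conditioning on survival, its position has a Gaussian density bounded by $Cd^{-1/2}$, where $d$ is the duration of the leg. By (1), the jump is at most $C\varepsilon^{1/2}Z$, where
$$Z=\min\Big(1,\frac{C_n\sqrt\varepsilon}{G_i\sqrt d}\Big).$$
Each switch lies in $(t-n\varepsilon,t]$ for a set of times $t$ of length $n\varepsilon$. Hence
$$\int_{\operatorname{supp}\varpi}\mathbb E(\bar M_t-\bar M_{t-n\varepsilon})^2dt\le\frac{Cn}N\sum_i\mathbb E\sum_{\text{switches of }i}Z^2 .$$
For each fixed leg number, $1/G_i$ and $1/d$ are tight uniformly in $i$ and $N$, by (15) and Lemma 3.1(i). The number of legs has uniformly geometric tails. The right side therefore tends to zero. Let $n\to\infty$. ∎

*Proof of Theorem 4.1(ii).* *Step 1: reduction.* Suppose that the probability stays bounded away from zero along a subsequence. For large $\Lambda>\mathcal E$, the same holds for
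$$\Omega_N=\{\|u\|_2^2\le B,\ \|\tilde e\|_2^2\le\mathcal E,\ \|v\|_p<\Lambda\}.$$
Switch to $u^*$ when either $\|v\|_{L^p(0,t)}$ or $\int_0^t\tilde e^2$ reaches $\Lambda$. This changes nothing on $\Omega_N$, and makes the policy consistent by Proposition 4.4(iii).

Write $\mathbb E'=\mathbb E[\,\cdot\,|\Omega_N]$. Limits in $L^1(\Omega)$ remain valid under $\mathbb E'$. Since $\int u^*v\to0$, we have $\limsup\mathbb E'\|v\|_2^2\le B_0:=B-\|u^*\|_2^2$.

*Step 2: weak limits.* Consider finite sums $h_t=\sum\varpi_j(t)h_j$, with $\varpi_j\in C_c(0,T)$ and $h_j$ tame. They are dense in the separable space $L^2(q\,dt;\mathbb H)$. By (7) and Cauchy–Schwarz,
$$\limsup\Big|\mathbb E'\int\tilde e\,\mathcal N[h_t]\,dt\Big|^2\le\mathcal E\int q\|h_t\|^2dt,$$
and likewise for $v$, with $B_0$ in place of $\mathcal E$. A diagonal argument and the Riesz theorem give a subsequence and $E_t,V_t\in\mathbb H$ such that
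$$\mathbb E'\!\int\tilde e\,\mathcal N[h_t]\,dt\to\int q\langle E_t,h_t\rangle dt,\qquad\mathbb E'\!\int\gamma v\,\mathcal N[h_t]\,dt\to\int q\langle V_t,h_t\rangle dt,$$
with
$$\int q\|E_t\|^2dt\le\mathcal E,\qquad\int q\gamma^{-2}\|V_t\|^2dt\le B_0.\tag{16}$$

*Step 3: the limits satisfy (3).* Multiply
$$\Xi[\kappa_0]=(D^{3/2}\kappa_0)_\varepsilon*\tilde e+(\kappa_0)_\varepsilon*(\gamma v)$$
by $\varpi\,\mathcal N[h]$, with $h$ smooth and compactly supported. Integrate and apply $\mathbb E'$. By Proposition 4.4(ii) and the polarized form of (7), the left side tends to $\int\varpi q\langle g^{\kappa_0},h\rangle dt$.

On the right, transpose the convolutions. For either integrable kernel $\kappa\in\{D^{3/2}\kappa_0,\kappa_0\}$, uniform continuity of $\varpi$ and stochastic Fubini give
$$\int\kappa(\tau)(\varpi\,\mathcal N[h])(r+\varepsilon\tau)\,d\tau=\varpi(r)\,\mathcal N[\kappa(-\cdot)*h](r)+o(1)$$
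in $L^2(\Omega\times(0,T))$. It follows that $D^{3/2}\kappa_0*E_t+\kappa_0*V_t=g^{\kappa_0}$ for almost every $t$. Since $\hat\kappa_0\ne0$ almost everywhere, this is (3).

*Step 4: conclusion.* By Lemma 4.5(a), $V_t\in\mathbb H_+$, so $(E_t,V_t)$ is a field pair for almost every $t$. For a switching policy, Lemma 4.5(b) also gives $V_t\perp\mathcal UL^2_-$. Then $(\mathcal U^*E_t,\mathcal U^*V_t)$ is a scalar pair whose norms are no larger.

In both cases, Lemma 2.2(iii), Hölder's inequality and (16) yield
$$\frac{2^{2/3}J_\bullet}3\,Q\le\int\big(q\|E_t\|^2\big)^{2/3}\big(q\gamma^{-2}\|V_t\|^2\big)^{1/3}dt\le\mathcal E^{2/3}B_0^{1/3}.$$
Thus $\mathcal E\ge\mathcal E_\bullet(B)$, a contradiction. ∎

## 5. An explicit example

Take identical loads at constant ambient temperature, started from their stationary distribution, and ask them to hold their power constant. Then $u^*=0$. Let $\lambda$ be the mean number of switches per load and unit time, and let $\bar u=\sqrt{B/T}$ be the allowed RMS set-point rate. We have $q=P^2\lambda$ and $\gamma=\sqrt2P\lambda/\sigma$. Theorems 4.1 and 4.2 give
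$$\frac{\text{RMS error}}P\sim c\,\lambda^{1/4}\Big(\frac\sigma{\bar u}\Big)^{1/2}N^{-3/4},$$
with these constants:

| Controller | $c$ |
|---|---|
| Optimal, all temperatures measured | 0.440 |
| Optimal, notifications or aggregate power only | 0.581 |
| Integral law, with the gain that uses the budget | 0.691 |

These are asymptotic values. They do not predict the simulation figures of [6], whose setup includes sampled updates, forced switches and lockout.

## 6. Conclusion

For noisy first-order TCLs under a quadratic budget on the set-point rate, the optimal RMS error among admissible policies has order $N^{-3/4}$ whenever the reference is feasible with budget to spare. Measuring every temperature lowers it by about 24% compared with measuring only the aggregate power. This gives quantitative support to the partial-measurement approach of [6].

The lower bound also applies under a hard limit on $|u|$, but we have not proved a matching upper bound under that constraint. Sampling, delays, lockout, noise shared between loads, and unbounded horizons are not covered.

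## Appendix A: Proof of Lemma 3.2

*Step 1: test functions.* Let $\mathsf T_\tau$ be the heat semigroup on $(0,\infty)$ killed at $0$. For $0<z\le z_*/2$ we use two families:
$$\varphi_\tau=z^{-2}\mathsf T_\tau\psi\quad(|\psi|\le1_{[0,z]}),\qquad\varphi_\tau=f(x+z,z^2+\tau).$$
Both solve the heat equation. The first vanishes at $x=0$ and the second is positive there. The kernel of $\mathsf T_\tau$ is $\int_{-y}^yf(x+y',\tau)\,dy'$. Use this formula for $\tau\ge z^2$ and ordinary Gaussian bounds otherwise. For both families,
$$|\varphi_\tau|+\sqrt\tau\,|\partial_x\varphi_\tau|\le\frac C{z^2+\tau}\exp\Big(-\frac{x^2}{C(z^2+\tau)}\Big).\tag{17}$$
For $\psi=1_{[0,z]}$ and $\tau\ge z^2$, Taylor expansion also gives
$$|\varphi_\tau-f(\cdot,\tau)|\le Cz^2\tau^{-2}e^{-x^2/C\tau}.\tag{18}$$

For the flow of measures under consideration, put $\rho(r)=\sup_{z\ge z_0}z^{-2}|\mu_r|\{x\le z\}$, with $z_0>0$. Insert $\varphi_{t-r}$, with $z\ge z_0$, into (5). By (17), the $dr$ integrand is at most $C\rho(r)(1+|u(r)|)(t-r)^{-1/2}$. Hölder's inequality gives
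$$\int_{t-h}^t(1+|u(r)|)(t-r)^{-1/2}dr\le Ch^\iota .\tag{19}$$

*Step 2: the estimates in (i).* Take the first family with $\psi=1_{[0,z]}$. The range $z>z_*/2$ is trivial. By (A2),
$$\rho(t)\le C+C\int_{-1}^t(t-r)^{-1/2}(1+|u(r)|)\rho(r)\,dr.\tag{20}$$
Use (19) on successive short intervals. This gives $\rho\le C$, independently of $z_0$.

Now apply (5) on $[t-h,t]$ only. For $t\ge0$ and $z^2\le h\le1$, (18) gives
$$\big|z^{-2}(w\mu_t)[0,z]-\langle\mu_{t-h},w\zeta f(\cdot,h)\rangle\big|\le C(h^\iota+z^2/h).\tag{21}$$
Apply this to $z$ and to any $z'\le z$, both with $h=z$. The two quotients differ by $O(z^\iota)$. Hence $\lambda_t[w]$ exists and the stated expansion holds. It is a uniform limit of continuous functions of $t$, and so is continuous.

*Step 3: positivity.* Fix the parameters and initial state of a load. Until its first switch, $x$ is a Brownian motion with drift $b_0(r)-ax$, where $b_0\in L^p$. Its density with respect to Wiener measure is $e^L$, with
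$$L=\int(b_0-ax)\,dx-\tfrac12\int(b_0-ax)^2dr .$$
The event $A_z=\{x>0\text{ on }[-1,t],\ x(t)\le z\}$ has Wiener measure at least $cz^2$ for $z\le1$.

Given $A_z$, the path is a mixture of three-dimensional Bessel bridges. It is thus the modulus of a mixture of Brownian bridges in $\mathbb R^3$ with bounded endpoints. Its second moments are bounded, and its mean $\bar x$ satisfies $|\bar x'(r)|\le C((r+1)(t-r))^{-1/2}$.

Since $p>2$, the conditional mean $\int b_0\bar x'\,dr$ of $\int b_0\,dx$ is bounded. The integral $\int x\,dx$ is bounded by Itô's formula. So the conditional mean of $L$ is at least $-C$. Jensen's inequality gives probability at least $c'z^2$ for $A_z$ under the load's law. Fatou's lemma over the initial data yields $\lambda_t[w]>0$ for $w>0$.

*Step 4: proof of (ii).* Apply the same argument to $\nu=\mu^u-\mu^*$. To estimate total variation, let $\psi$ range over continuous functions of $(\vartheta,m,x)$ with $|\psi|\le1_{[0,z]}$. The drift term involves
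$$\beta^*\nu-\sigma^{-1}(v+a(\theta-\theta^*))\mu^u .$$
By Step 2 and Hölder's inequality, its second part contributes at most $C\|v\|_{L^p(0,t)}h^\iota$ over $[t-h,t]$. For $z>z_*/2$, the Cameron–Martin and Pinsker formulas give $\|\nu_t\|_{TV}\le C\|v\|_{L^2(0,t)}$.

Thus (20) holds with constant term $C\|v\|_{L^p(0,t)}$ and with $u^*$ in the kernel. The bound on $\rho$ and the right side of (21) acquire the factor $\|v\|_{L^p(0,t)}$. This proves (ii).

*Step 5: the empirical measure.* Take $z_0=N^{-2/5}$. By Bernstein's inequality at dyadic $z$, we have $\rho(-1)\le C$ outside an event of superpolynomially small probability.

Restrict $z$ and $h$ to grids of mesh $1/N$. For time $t$, use the test functions $\varphi_{t'-r}$, where $t'$ lies on a grid of mesh $N^{-4}$ and $N^{-4}\le t'-t\le2N^{-4}$. Only polynomially many martingales $M$ then occur in (5). By the exponential supermartingale inequality, each satisfies
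$$|M_t|\le N^{1/10}\langle M\rangle_t+N^{-1/20}\quad\text{for all }t,$$
except with probability $2\exp(-2N^{1/20})$. By (17), $\langle M\rangle_t\le CN^{-1/5}\log N\,\sup_{r\le t}\rho(r)$. Off the exceptional events, therefore,
$$|M_t|\le CN^{-1/20}\Big(1+\sup_{r\le t}\rho(r)\Big).$$

Use the second family with $w=1$. The switching term in (5) is nonpositive, and $\varphi_{t'-t}\ge cz^{-2}$ on $[0,z]$. Hence (20) holds with the additional martingale bound, which can be absorbed. This gives $\rho\le C$ and the first claim of (iii).

Next let $w\ge0$; the general case follows by linearity. For $2z_0\le z\le z_*/4$, choose grid points $z^-<z<z^+$ at distance between $1/N$ and $2/N$ from $z$. For large $N$,
$$\mathsf T_{t'-t}1_{[0,z^-]}-N^{-1}\le1_{[0,z]}\le\mathsf T_{t'-t}1_{[0,z^+]}+1_{[0,z_0]}+N^{-1}.$$
So (21) holds for $\mu^N$, with $t'-h$ in place of $t-h$ and an extra error $C(z_0^2/z^2+N^{-1/20})$. For $z\ge z_1:=N^{-3/10}$, this error is $O(z^{1/6})$.

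Compare $z$ with $z_1$ as in Step 2, and use $\rho\le C$ for $z<z_1$. Then subtract the expansion in (i). For $\nu=w(\mu_t^N-\mu_t^*)$ we obtain a number $|A|\le C$ such that
$$|\nu[0,z]-Az^2|\le C(z^{2+2\alpha}+N^{-3/5}),\qquad0<z\le z_*.\tag{22}$$
Hence $\|\nu\|_{(\varepsilon)}\le C$. On the exceptional event the norm is at most $C/\varepsilon$, which does not affect the moment bounds.

Under consistency, Lemma 3.1(ii) gives $\sup_{t,z}|\nu[0,z]|\to0$ in probability. Fix a small $z_2>0$. Then (22) at $z_2$ gives $|A|\le Cz_2^{2\alpha}+o(1)$. Treating $z\le z_2$ and $z>z_2$ separately gives $\|\nu\|_{(\varepsilon)}\le Cz_2^\alpha+o(1)$, uniformly in $t$. Let $z_2\to0$. ∎

## Appendix B: Proof of Lemma 2.2(ii)

*Step 1: spectral factorization.* Let $S$ be the outer function on $\operatorname{Re}s>0$ with $|S(i\omega)|^2=(1+|\omega|^3)^{-1}$:
$$\log S(s)=-\frac1\pi\int_0^\infty\frac{s\log(1+\omega^3)}{s^2+\omega^2}\,d\omega .$$
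Its modulus is comparable to $|1+s|^{-3/2}$ in the half-plane. Rotating the ray of integration extends $S$ to $|\arg s|<5\pi/6$. Near zero, uniformly on closed subsectors,
$$S(s)=1-\tfrac2{\sqrt3}s+O(s^2),\tag{23}$$
because $\frac1\pi\int_0^\infty\omega^{-2}\log(1+\omega^3)\,d\omega=2/\sqrt3$.

For a pair parametrized as in Lemma 2.2(i), direct calculation on the imaginary axis gives
$$|\hat E|^2+|\hat V|^2=|S|^2|s||U|^2+|Z|^2,$$
where
$$Z=\bar S\big(\overline{s^{3/2}}\,\hat V-\hat E\big)=\frac{1-\bar S}s\,U+\frac{\hat\kappa_0-S}{sS}\,U+\frac{\hat h}S .$$
The second term is the transform of a causal square-integrable function. The third ranges over all such transforms. The minimum is therefore attained, and only the anticausal part of the first term remains.

Let $\psi\in L^2_+$ have transform $(1-S)/s$. The first term of $Z$ is the transform of $-\mathcal U[\psi(-\cdot)]$. Also $\frac1{2\pi}\int|\omega|(1+|\omega|^3)^{-1}d\omega=\frac2{3\sqrt3}$. Thus
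$$J_{\rm sw}=\frac2{3\sqrt3}+\|\psi\|^2,\qquad J_{\rm sw}-J_{\rm full}=\big\|1_{\tau>0}\,\mathcal U[\psi(-\cdot)]\big\|^2.\tag{24}$$

*Step 2: Mellin form.* The last norm is a quadratic form in $\psi$. By the heat equation and $f(0,\cdot)=0$, its kernel is
$$\int_0^\infty\!\!\int_0^\infty2xf_x(x,r+\tau)f_x(x,r+\tau')\,dx\,dr=\int_0^\infty2xf(x,\tau)f(x,\tau')\,dx=\frac2\pi\frac{\sqrt{\tau\tau'}}{(\tau+\tau')^2}.$$
This equals $(2\pi)^{-1}(\tau\tau')^{-1/2}\operatorname{sech}^2(\frac12\log(\tau/\tau'))$, a Mellin convolution with multiplier $2y/\sinh\pi y$. With $\mathcal M\psi(y)=\int_0^\infty\tau^{-1/2-iy}\psi\,d\tau$, Plancherel's theorem gives
$$\|\psi\|^2=\frac1{2\pi}\int|\mathcal M\psi|^2dy,\qquad J_{\rm sw}-J_{\rm full}=\frac1{2\pi}\int\frac{2y}{\sinh\pi y}|\mathcal M\psi|^2dy.\tag{25}$$

*Step 3: a functional equation.* For $|\arg s|<\pi/3$,
$$\log S(s)=-\frac1\pi\int_0^\infty\frac{\log(1+s^3t^3)}{1+t^2}\,dt .$$
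Letting $\arg s\to\pm\pi/3$ gives $\arg S(re^{\pm i\pi/3})=\mp\arctan r$. Therefore
$$(1+ir)S(re^{i\pi/3})=(1-ir)S(re^{-i\pi/3}).$$

Let $\mathcal S(z)=\int_0^\infty r^{z-1}S(r)\,dr$ for $0<\operatorname{Re}z<3/2$. By (23), it continues to $\operatorname{Re}z>-2$, with simple poles at $0$ and $-1$ of residues $1$ and $-2/\sqrt3$. It is bounded on closed substrips away from the poles. Take Mellin transforms of the last identity and rotate the rays to obtain
$$\sin\frac{\pi z}3\,\mathcal S(z)=\cos\frac{\pi(z+1)}3\,\mathcal S(z+1).$$

It follows that
$$\mathcal S(z)\,\mathcal S(-1-z)\,\sin\pi z\,\sin\frac{\pi z}3\,\sin\frac{\pi(z+1)}3$$
is holomorphic on $-2<\operatorname{Re}z<1$ and has period $1$. It extends to an entire periodic function of growth $O(e^{5\pi|\operatorname{Im}z|/3})$. Since $5\pi/3<2\pi$, it is constant. Its value at $z=0$ is $\pi^2/3$.

*Step 4: evaluation.* Take $z=-\frac12+iy$. Then $\mathcal S(-1-z)=\overline{\mathcal S(z)}$ and $\mathcal S(z)=-\Gamma(\frac12+iy)\,\mathcal M\psi(y)$. Moreover,
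$$|\Gamma(\tfrac12+iy)|^2=\frac\pi{\cosh\pi y},\qquad\Big|\sin\Big(\frac\pi6+\frac{i\pi y}3\Big)\Big|^2=\frac{\cosh\pi y}{4\cosh(\pi y/3)}.$$
Step 3 now gives
$$|\mathcal M\psi(y)|^2=\frac{4\pi}3\,\frac{\cosh(\pi y/3)}{\cosh\pi y}.$$

Insert this in (25), and use the standard integrals
$$\int_{\mathbb R}\frac{\cosh ay}{\cosh\pi y}\,dy=\sec\frac a2,\qquad\int_{\mathbb R}\frac{y\cosh ay}{\sinh2\pi y}\,dy=\frac18\sec^2\frac a4$$
with $a=\pi/3$. We find
$$\|\psi\|^2=\frac4{3\sqrt3},\qquad J_{\rm sw}-J_{\rm full}=\frac13\sec^2\frac\pi{12}=\frac83-\frac4{\sqrt3}.$$
By (24), $J_{\rm sw}=2/\sqrt3$ and $J_{\rm full}=2\sqrt3-8/3$. ∎
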